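# Exact Complexity of Hybrid Extragradient and Linesearch Algorithms for Ky Fan Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Vuong, Strodiot and Nguyen proposed three hybrid projection algorithms for finding a solution of a pseudomonotone Ky Fan inequality that is also a fixed point of a strict pseudocontraction. One is an extragradient algorithm, and the other two use a linesearch. We determine the order of the number of iterations they need, in the worst case, to bring the natural residual below $\varepsilon$. We assume a Lipschitz condition on the bifunction, bounded subgradients and a constant proximal parameter. With a constant Mann parameter, the orders are $\varepsilon^{-4}$, $\varepsilon^{-8}$ and $\varepsilon^{-8}$. Drawing this parameter at random from two fixed values lowers them, in expectation, to $\varepsilon^{-2}$, $\varepsilon^{-6}$ and $\varepsilon^{-4}$. Examples in dimension at most five show that no admissible choice of the relaxation parameters does better, even an adaptive one. For Lipschitz variational inequalities and a constant Mann parameter, we find an explicit stepsize threshold at which the order of the third algorithm jumps from $\varepsilon^{-4}$ to $\varepsilon^{-8}$.

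**Keywords** Ky Fan inequality · Fixed-point problem · Hybrid projection method · Armijo linesearch · Iteration complexity · Lower bound

## 1 Introduction

The Ky Fan inequality [1] contains convex minimization, variational inequalities and Nash equilibrium problems as special cases [2]. When its solution must also be a fixed point of a mapping $S$, a common approach is to follow a step for the inequality by a Mann step for $S$. The hybrid projection method [3–5] is then applied to the composite step, with the aim of obtaining strong convergence.

Vuong, Strodiot and Nguyen [6] gave three algorithms of this kind. Their Algorithm 1 uses the extragradient step [7, 8]. Algorithm 2 uses a linesearch and two successive projections, as in Iusem and Svaiter [9]. Algorithm 2a replaces these by one projection onto an intersection, as in Solodov and Svaiter [10], and is presented as an improvement of Algorithm 2. No rate is given in [6], and the Mann parameters $\beta_n$ may be chosen freely in an interval $[d,b]$.

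Rates are known for the separate ingredients. For monotone Lipschitz problems, the extragradient method reaches residual $\varepsilon$ in $O(\varepsilon^{-2})$ iterations [11, 12]. The closest work on the hybrid step is that of Pang [13], on projection onto an intersection of convex sets. He proves a rate $O(1/n)$ for the objective value under linear regularity, shows by an example that it is attained, and gives slower examples without regularity. We know of no lower bound for the residual of the composite algorithms of [6].

In this paper, we find how far these algorithms can be improved by the choice of their relaxation parameters. Under the Lipschitz and boundedness assumptions of Sect. 2, and with a constant proximal parameter, the best achievable worst-case expected number of iterations has the following order, where $\vartheta=b-d$.

| | any $\vartheta$ | constant $\beta_n$ | fixed $d<b$ |
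|---|---|---|---|
| Algorithm 1 | $(\varepsilon^4+\vartheta^2\varepsilon^2)^{-1}$ | $\varepsilon^{-4}$ | $\varepsilon^{-2}$ |
| Algorithm 2 | $(\varepsilon^8+\vartheta^2\varepsilon^6)^{-1}$ | $\varepsilon^{-8}$ | $\varepsilon^{-6}$ |
| Algorithm 2a | $(\varepsilon^8+\vartheta^2\varepsilon^4)^{-1}$ | $\varepsilon^{-8}$ | $\varepsilon^{-4}$ |

The upper bounds are attained by tossing a coin between $d$ and $b$. The two parts of the composite step may nearly cancel, as happens for alternating projections between two almost parallel lines, but they cannot do so for two well separated values of $\beta_n$. Nonconstant parameters are known to improve the worst-case order of gradient descent [14], by a different mechanism.

The main work lies in the lower bounds. For each small $\varepsilon$, we construct one problem on which *every* admissible sequence of relaxation parameters is slow. In the smooth examples, a rotation built into $S$ prevents the iterates from lining up with the direction of progress.

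Section 2 describes the problem class and the algorithms. The upper bounds are proved in Sect. 3 and the lower bounds in Sect. 4. Section 5 treats variational inequalities, for which the advantage of Algorithm 2a depends on the stepsize.

## 2 Preliminaries

Let $C$ be a nonempty, closed, convex subset of a real Hilbert space $H$, let $\Delta\supset C$ be open and convex, and let $f:\Delta\times\Delta\to\mathbb R$. We write
$$E(f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$
Fix $L,M>0$ and $\xi\in[0,1[$. An *instance* consists of such data, a mapping $S:C\to C$, a point $x_0\in C$, and a selection of the subdifferential $\partial_2f(z,x)=\partial[f(z,\cdot)](x)$, subject to the following conditions.

- (H1) For $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and continuous on $\Delta$.
- (H2) For $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.
- (H3) For $x,x',u,u'\in C$, $\ f(x,u)-f(x,u')-f(x',u)+f(x',u')\le L\|x-x'\|\|u-u'\|$.
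- (H4) For $z,x\in C$ and $g\in\partial_2f(z,x)$, $\|g\|\le M$.
- (H5) For $x,y\in C$, $\ \|Sx-Sy\|^2\le\|x-y\|^2+\xi\|(x-Sx)-(y-Sy)\|^2$.
- (H6) Some $x^*\in E(f)\cap\mathrm{Fix}(S)$ satisfies $\|x_0-x^*\|\le1$.

Condition (H3) implies the Lipschitz-type condition of [6] with $c_1=c_2=L/2$. By (H5), $S$ is Lipschitz with constant $(1+\xi)/(1-\xi)$ [15]. Our upper bounds do not need weak continuity of $f$. Our examples are continuous and finite dimensional, so they satisfy all the assumptions of [6].

Fix $\lambda\in]0,1]$, $\alpha\in]0,2[$, $\gamma\in]0,1[$, $c\in[0,1[$ and $\xi<d\le b<1$, and put
$$\ell=\lambda L,\qquad\vartheta=b-d.$$
For Algorithm 1 we assume $\ell<1$, as in [6]. One iteration of the three algorithms reads as follows.

**Step 1.** Compute $y_n=\arg\min_{y\in C}\{\lambda f(x_n,y)+\frac12\|y-x_n\|^2\}$, and put $r_n=\|x_n-y_n\|$.

**Step 2.** In Algorithm 1, compute $w_n=\arg\min_{y\in C}\{\lambda f(y_n,y)+\frac12\|y-x_n\|^2\}$.

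In Algorithms 2 and 2a, put $w_n=x_n$ if $r_n=0$. Otherwise, find the least integer $m\ge0$ such that $\rho_n=\gamma^m$ and $z_n=x_n+\rho_n(y_n-x_n)$ satisfy
$$f(z_n,x_n)-f(z_n,y_n)\ge\frac{\alpha}{2\lambda}r_n^2.\tag{1}$$
With the selected $g_n\in\partial_2f(z_n,x_n)$, let
$$\sigma_n=f(z_n,x_n)/\|g_n\|^2,\qquad H_n=\{x:\langle g_n,x_n-x\rangle\ge f(z_n,x_n)\}.$$
Put $w_n=P_C(x_n-\sigma_ng_n)$ in Algorithm 2, and $w_n=P_{C\cap H_n}x_n$ in Algorithm 2a.

**Step 3.** Choose $\alpha_n\in[0,c]$ and $\beta_n\in[d,b]$, and put
$$t_n=\alpha_nx_n+(1-\alpha_n)[\beta_nw_n+(1-\beta_n)Sw_n].$$

**Step 4.** Put $x_{n+1}=P_{C_n\cap D_n}x_0$, where
$$C_n=\{z\in C:\|t_n-z\|\le\|x_n-z\|\},\qquad D_n=\{z\in C:\langle z-x_n,x_n-x_0\rangle\ge0\}.$$

The point $x_n$ is a common solution exactly when $r_n=0$ and $Sx_n=x_n$. Accordingly, we define
$$T_\varepsilon=\min\{n: r_n\le\varepsilon\text{ and }\|x_n-Sx_n\|\le\varepsilon\}.$$
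A *rule* is any way of making the choices in Step 3. It may be random, and it may depend on the instance and on the past. We study
$$N(\varepsilon)=\inf_{\text{rules}}\ \sup_{\text{instances}}\ \mathbb E\,T_\varepsilon .$$

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the meaning of "$\varepsilon$ small", depend only on $L,M,\xi,\lambda,\alpha,\gamma,c$ and on positive lower bounds for $d-\xi$ and $1-b$. In particular, they are uniform in $\vartheta$.

We also write
$$v_n=w_n-x_n,\qquad s_n=Sw_n-w_n,\qquad G_n=\|x_n-x^*\|^2-\|w_n-x^*\|^2,$$
so that
$$t_n-x_n=(1-\alpha_n)[v_n+(1-\beta_n)s_n].\tag{2}$$
Inequality (3) of [6], which uses only (H5) and $Sx^*=x^*$, states that
$$\|t_n-x^*\|^2\le\|x_n-x^*\|^2-(1-\alpha_n)\big[G_n+(1-\beta_n)(\beta_n-\xi)\|s_n\|^2\big].\tag{3}$$

## 3 Upper Bounds

We attach the exponents
$$(p,q)=(2,1),\quad(4,3),\quad(4,2)$$
to Algorithms 1, 2 and 2a, respectively.

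**Proposition 3.1** *For each algorithm and every $n$, one has $\|v_n\|\le2r_n$, $G_n\gtrsim r_n^p$ and $\|v_n\|\gtrsim r_n^q$.*

*Proof* We omit the index $n$. The optimality condition of Step 1 is
$$\langle x-y,u-y\rangle\le\lambda[f(x,u)-f(x,y)]\quad\forall u\in C.\tag{4}$$
In Algorithm 1, we also have
$$\langle x-w,u-w\rangle\le\lambda[f(y,u)-f(y,w)]\quad\forall u\in C.\tag{5}$$
Add (4) with $u=w$ to (5) with $u=y$. By (H3), $\|w-y\|\le\ell r$, so $(1-\ell)r\le\|v\|\le2r$. Now take $u=x^*$ in (5) instead. Since $f(y,x^*)\le0$, we obtain
$$\langle x-y,w-y\rangle+\langle x-w,x^*-w\rangle\le\ell r\|w-y\|.$$
Twice the left-hand side equals $r^2+\|w-y\|^2-G$. Hence $G\ge(1-\ell^2)r^2$.

For the linesearch algorithms, we may suppose $r>0$. By (4) with $u=x$ and (H3), a trial point $z=x+\rho(y-x)$ satisfies
$$f(z,x)-f(z,y)\ge(1-\rho\ell)r^2/\lambda.$$
The accepted step therefore satisfies
$$\rho\ge\min\{1,\gamma(1-\alpha/2)/\ell\}.\tag{6}$$
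Convexity and $f(z,z)=0$ give $f(z,x)\ge\rho[f(z,x)-f(z,y)]\gtrsim r^2$. The subgradient inequality shows that $z,x^*\in H_n$, and in particular $g\ne0$. Since $x-\sigma g$ is the projection of $x$ onto $H_n$, and $\|g\|\le M$, we have
$$r^2\lesssim\sigma\|g\|\le r,\qquad\sigma\gtrsim r^2.$$

In Algorithm 2a, $\sigma\|g\|\le\|v\|\le\|x-z\|\le r$ and $G\ge\|v\|^2$, which proves the assertions.

In Algorithm 2, the nonexpansiveness of $P_C$ gives $\|v\|\le\sigma\|g\|\le r$ and $G\ge\sigma^2\|g\|^2\gtrsim r^4$. The projection inequality gives $\sigma\langle g,w-y\rangle\le\langle x-w,w-y\rangle\le r\|v\|$. Thus, by (1),
$$\frac{\alpha\sigma}{2\lambda}r^2\le\sigma\langle g,x-y\rangle\le\sigma\|g\|\|v\|+r\|v\|\le2r\|v\|,$$
and $\|v\|\gtrsim r^3$. □

**Theorem 3.1** *Let (H1)–(H6) hold and let $\varepsilon\in]0,1]$.*

(i) *Every rule gives $T_\varepsilon\lesssim\varepsilon^{-2p}$.*

(ii) *If each $\beta_n$ is drawn uniformly from $\{d,b\}$, independently of the past, then*
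$$\mathbb E\,T_\varepsilon\lesssim(\varepsilon^{2p}+\vartheta^2\varepsilon^{2q})^{-1}.$$

*Proof* We begin with the usual properties of the hybrid step. By (3), $x^*\in C_n$, and the projection inequality gives $x^*\in D_n$ by induction. Hence $\|x_n-x_0\|^2+\|x_n-x^*\|^2\le1$. Since $x_{n+1}\in D_n$,
$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2.$$
Summing, and using $x_{n+1}\in C_n$, we get
$$\sum_n\|x_{n+1}-x_n\|^2\le1,\qquad\|t_n-x_n\|\le2\|x_{n+1}-x_n\|.\tag{7}$$

Let $n<T_\varepsilon$. As $S$ is Lipschitz and $\|v_n\|\le2r_n$, we have $\|x_n-Sx_n\|\lesssim r_n+\|s_n\|$. Thus $r_n+\|s_n\|\gtrsim\varepsilon$. Moreover, $\|x_n-x^*\|^2-\|t_n-x^*\|^2\le2\|t_n-x_n\|$. So (3) and Proposition 3.1 yield
$$\|t_n-x_n\|\gtrsim G_n+\|s_n\|^2\gtrsim\varepsilon^p,\qquad\|v_n\|+\|s_n\|\gtrsim\varepsilon^q.\tag{8}$$
Together with (7), this proves (i).

For (ii), the vectors $v_n,s_n$ and the event $\{n<T_\varepsilon\}$ are determined before $\beta_n$ is drawn. With $\bar\beta=(b+d)/2$, the conditional mean of $\|v_n+(1-\beta_n)s_n\|^2$ is
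$$\|v_n+(1-\bar\beta)s_n\|^2+\tfrac14\vartheta^2\|s_n\|^2\gtrsim\vartheta^2(\|v_n\|+\|s_n\|)^2.$$
By (2), (7) and (8),
$$4\ge\mathbb E\sum_{n<T_\varepsilon}\|t_n-x_n\|^2\gtrsim(\varepsilon^{2p}+\vartheta^2\varepsilon^{2q})\,\mathbb E\,T_\varepsilon.\qquad\square$$

## 4 Lower Bounds

Our examples are set in $\mathbb R\times V$, with $V$ Euclidean, and start at $x_0=0$. The mapping $S$ will nearly undo the displacement of Step 2 and add a small push $\delta$ along the first axis. We shall show that the iterates stay within $O(\delta)$ of this axis, where the residual exceeds $\varepsilon$, and travel only $O(\delta\sqrt n)$ in $n$ iterations.

Let $Q(X,u)$ be the point of least norm in
$$\{z:\ \langle z-X,u\rangle\ge\tfrac12\|u\|^2,\ \ \langle z-X,X\rangle\ge0\}.\tag{9}$$
Then $Q(\delta X,\delta u)=\delta Q(X,u)$ for $\delta>0$. Step 4 gives $x_{n+1}=Q(x_n,t_n-x_n)$ whenever this point lies in $C$.

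We first study sequences
$$X_0=0,\qquad X_{n+1}=Q(X_n,u_n),\qquad X_n=(\tau_n,Y_n),\qquad R_n=\|X_n\|.$$
From (9),
$$\tfrac14\|u_n\|^2\le\|X_{n+1}-X_n\|^2\le R_{n+1}^2-R_n^2.\tag{10}$$
In the next two propositions, the conclusions about $X_n$ use the hypotheses only for $u_0,\dots,u_{n-1}$. They therefore apply to finite sequences as well.

**Proposition 4.1** *Let $\kappa\in]0,1]$, $\Lambda>0$ and $Z=2/\kappa+\Lambda^2/(2\kappa^2)$. Suppose that $u_n=(\pi_n,U_n)$ satisfies*
$$\kappa\le\pi_n\le2,\qquad\|Y_n+U_n\|\le(1-\kappa)\|Y_n\|+\Lambda.$$

(i) *The sequence is well defined, $R_{n+1}\le R_n+Z$, and $\tau_n\ge R_n^2/(R_n+Z)\ge R_n-Z$.*

(ii) *If, in addition, $\|U_n\|\ge\nu>0$ for all $n$, then $\|Y_n\|\le K$ and $R_n^2\le Kn$, where $K\geq1$ depends only on $\kappa,\Lambda,\nu$.*

*Proof* (i) Suppose $R_n^2\le\tau_n(R_n+Z)$, which holds for $n=0$, and put $z=(R_n+Z,0)$. Then $\langle z-X_n,X_n\rangle\ge0$. By convexity of the square, $\|Y_n+U_n\|^2\le\|Y_n\|^2+\Lambda^2/\kappa$. Hence
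$$\langle z-X_n,u_n\rangle-\tfrac12\|u_n\|^2\ge\kappa Z-2-\tfrac12\big(\|Y_n+U_n\|^2-\|Y_n\|^2\big)\ge0.$$
So $z$ belongs to (9). It follows that $X_{n+1}$ exists, that $R_{n+1}\le R_n+Z$, and that
$$R_{n+1}^2\le\langle X_{n+1},z\rangle\le\tau_{n+1}(R_{n+1}+Z).$$

(ii) All constants in this part depend only on $\kappa,\Lambda,\nu$. By (i) and the hypothesis,
$$\|Y_n\|^2=R_n^2-\tau_n^2\le2ZR_n,\qquad\kappa\|Y_n\|-\Lambda\le\|U_n\|\le2\|Y_n\|+\Lambda.\tag{11}$$
For $n\ge1$, the angle between $X_n$ and the positive first axis is acute, with sine at most $\sqrt{2Z/R_n}$. The angle between $u_n$ and this axis lies in $[\arctan(\|U_n\|/2),\pi/2]$. Let $\psi_n$ be the angle between $X_n$ and $u_n$. There is thus a constant $\bar R$ such that $\sin\psi_n$ is bounded away from zero when $R_n\ge\bar R$.

For such $n$, put
$$A=\frac1{2\sin^2\psi_n},\qquad B=1-A\frac{\langle u_n,X_n\rangle}{R_n^2},\qquad\hat X=BX_n+Au_n.$$
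The point $\hat X$ satisfies both constraints in (9) with equality. Therefore
$$R_{n+1}^2-R_n^2\le\|\hat X-X_n\|^2=A\|u_n\|^2/2.$$
When $R_n<\bar R$, we have $R_{n+1}\le\bar R+Z$. In both cases, for some constant $K_1$,
$$\|X_{n+1}-X_n\|^2\le R_{n+1}^2-R_n^2\le K_1(1+\|Y_n\|^2).\tag{12}$$

Now suppose $\|Y_n\|\ge J$, where $J\ge4\Lambda/\kappa$ is a large constant. Then $R_n$ and $\|U_n\|$ are large, so $\psi_n$ is close to $\pi/2$ and $A\in[1/2,1]$. By (11), $|\langle u_n,X_n\rangle|\le(2+4Z+\Lambda)R_n$, so $|B-1|\le\kappa/4$ for $J$ large enough. As $A,B\ge0$, the point $\hat X$ satisfies the Kuhn–Tucker conditions, and $X_{n+1}=\hat X$. Consequently,
$$\|Y_{n+1}\|\le(\tfrac\kappa4+1-A)\|Y_n\|+A\|Y_n+U_n\|\le(1-\tfrac\kappa4)\|Y_n\|+\Lambda\le\|Y_n\|.$$
If $\|Y_n\|<J$, then (12) gives $\|Y_{n+1}\|\le J+\sqrt{K_1(1+J^2)}$. This bound therefore holds for all $n$, and summing (12) completes the proof. □

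The difficulty is to secure the condition $\|U_n\|\ge\nu$ against every rule. A rotation achieves this. Let $V=\mathbb C$, viewed as a Euclidean plane, and put $\mu=1-i/2$ and $t_+=\max\{t,0\}$.

**Proposition 4.2** *For each $\kappa\in]0,1]$, there exist $\theta,k\in]0,1]$ and $K\ge1$ with the following property. If*
$$u_n=\kappa_n\Big(1+(\theta-\tau_n)_+,\ -\mu Y_n+\tfrac12(\theta-\tau_n)_++e_n\Big),\tag{13}$$
*with arbitrary $\kappa_n\in[\kappa,1]$ and $|e_n|\le k$, then $\tau_n\ge0$, $|Y_n|\le K$ and $R_n^2\le Kn$ for all $n$.*

*Proof* We have $|1-\kappa_n\mu|\le1-\kappa_n/2$. If $\theta\le1$ and $k\le1/2$, then Proposition 4.1(i) applies inductively, with $\kappa/2$ in place of $\kappa$ and $\Lambda=1$. Let $Z$ be the corresponding constant, and set
$$\theta=\frac{\kappa^2}{4(1+Z)},\qquad n_0=\Big\lceil\frac{4(Z+6)^2}{\kappa^2}\Big\rceil,\qquad\nu=\theta\Big(\frac\kappa8\Big)^{n_0},\qquad k=\frac\nu4.$$
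By (10), $R_n^2\ge n\kappa^2/4$. Hence $\tau_n\ge\theta$ for $n\ge1$, and $\tau_n\ge6$ for $n\ge n_0$.

We prove by induction that $|Y_n|\ge\nu$ for $n\ge1$. Since $X_1=u_0/2$, we have $|Y_1|\ge\theta\kappa/8$. Suppose that $|Y_j|\ge\nu$ for $1\le j\le n$. Then
$$u_n=\kappa_n(1,-\mu_nY_n),\qquad\mu_n=\mu-e_n/Y_n,$$
where $|\mu_n-\mu|\le1/4$. In particular, $|\mathrm{Im}\,\mu_n|\ge1/4$ and $3/4\le|\mu_n|\le3/2$.

The Kuhn–Tucker conditions for (9) give $X_{n+1}=BX_n+Au_n$ with $A,B\ge0$. By complementary slackness,
$$\tfrac12A\|u_n\|^2=\langle X_{n+1}-X_n,X_{n+1}\rangle\ge\|X_{n+1}-X_n\|^2.\tag{14}$$
Thus $A\ge1/2$, by (10). Because $B$ is real,
$$|Y_{n+1}|=|B-A\kappa_n\mu_n|\,|Y_n|\ge\tfrac14A\kappa_n|Y_n|\ge\tfrac\kappa8|Y_n|.\tag{15}$$
The same estimate holds at all earlier indices $j\ge1$. If $n<n_0$, it gives $|Y_{n+1}|\ge\theta(\kappa/8)^{n+1}\ge\nu$. If $|Y_n|\ge\kappa/9$, it gives $|Y_{n+1}|\ge\kappa^2/72\ge\nu$.

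It remains to consider $n\ge n_0$ and $|Y_n|<\kappa/9$. By (15), it suffices to show that $A\kappa_n\ge4$. If $B=0$, this follows from $A\|u_n\|=R_{n+1}\ge6$ and $\|u_n\|\le3\kappa_n/2$. If $B>0$, then $X_{n+1}-X_n$ is orthogonal to $X_n$, so
$$\tfrac12\|u_n\|^2\le\Big\langle X_{n+1}-X_n,\,u_n-\frac{\kappa_n}{\tau_n}X_n\Big\rangle\le2\kappa_n|Y_n|\,\|X_{n+1}-X_n\|.$$
With (14) and $\|u_n\|\ge\kappa_n$, we obtain $A\ge1/(8|Y_n|^2)\ge10/\kappa^2$. This completes the induction.

The second component of $u_n$ therefore has modulus at least $\kappa\nu/2$ for all $n\ge0$, and Proposition 4.1(ii) applies. □

Next, we show how to give the mapping a fixed point.

**Proposition 4.3** *Let $\bar v,Y^*\in V$, $\delta>0$ and $K'\ge1$ satisfy*
$$\|\bar v\|^2+|\langle\bar v,Y^*\rangle|\le\frac{(1-b)^2}{16}\,\delta,\qquad2K'^2\delta+4K'\|Y^*\|\le\frac18.\tag{16}$$
*Let $S_0$ be nonexpansive on $\Omega=\{(\tau,Y):0\le\tau\le1/4,\ \|Y-\bar v\|\le K'\delta\}$. Suppose that, on $\Omega$, $(\tau',Y')=S_0(\tau,Y)$ satisfies*
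$$\delta\le\tau'-\tau\le2\delta,\qquad\Big\|Y'+\frac b{1-b}\bar v\Big\|\le K'\delta.$$
*Then $S_0$ has a nonexpansive extension to $\mathbb R\times V$ that fixes $x^*=(1/2,Y^*)$, and $\|x^*\|\le1$.*

*Proof* By (16), $\delta\le1/16$ and $\|Y^*\|\le1/32$. On $\Omega$,
$$(\tfrac12-\tau)^2-(\tfrac12-\tau')^2=(\tau'-\tau)(1-\tau-\tau')\ge\delta/4,$$
whereas
$$\begin{aligned}\|Y'-Y^*\|^2-\|Y-Y^*\|^2&\le\|Y'\|^2-2\langle Y'-Y,Y^*\rangle\\&\le\frac{2(\|\bar v\|^2+|\langle\bar v,Y^*\rangle|)}{(1-b)^2}+2K'^2\delta^2+4K'\delta\|Y^*\|\le\frac\delta4.\end{aligned}$$
So $S_0$ remains nonexpansive when extended by $x^*\mapsto x^*$. By Kirszbraun's theorem [16], a nonexpansive mapping from a subset of a Euclidean space into that space extends nonexpansively to the whole space. □

From now on, $\kappa$ is a fixed positive lower bound for $(1-c)(1-b)$, and $\kappa_n=(1-\alpha_n)(1-\beta_n)\in[\kappa,1]$.

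**Proposition 4.4** *Let $\theta,k,K$ be as in Proposition 4.2, and put $k'=(1-b)^2k/4$. Let $V=\mathbb C\times\mathbb R^2$ and $C=\mathbb R\times\mathbb C\times P$, where $P$ is a closed half-plane containing $0$. Suppose that (16) holds with $K'=K+1$, and that:*

(a) *$(1/2,Y^*)\in E(f)$, and $(0,-t\bar v)\in C$ for all $t\ge0$;*

(b) *$\vartheta\bar v\in\mathbb C\times\{0\}$ and $\vartheta\|\bar v\|\le k'\delta$;*

(c) *whenever $x_n=(\tau,\zeta,0)$ with $|\zeta|\le K\delta$, Step 2 gives $v_n=(0,\bar v+e)$ for some $e\in\mathbb C\times\{0\}$ with $\|e\|\le k'\delta$.*

*Then there is a nonexpansive $S:C\to C$ such that (H6) holds with $x_0=0$ and, under every rule,*
$$x_n=(\tau_n,\zeta_n,0),\quad|\zeta_n|\le K\delta\qquad\text{for all }n\le1/(16K\delta^2).$$

*Proof* For $\zeta\in\mathbb C$ and $a\in\mathbb R^2$, define
$$S_0\big(\tau,\bar v+(\zeta,a)\big)=\Big(\max\{\tau,\theta\delta\}+\delta,\ -\frac b{1-b}\bar v+\big(\tfrac i2\zeta+\tfrac12(\theta\delta-\tau)_+,\,0\big)\Big).$$
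The absolute increments of $\max\{\tau,\theta\delta\}$ and $(\theta\delta-\tau)_+$ add up to that of $\tau$. Together with $|(z+z')/2|^2\le(|z|^2+|z'|^2)/2$, this shows that $S_0$ is nonexpansive. Its restriction to $\Omega$ satisfies the assumptions of Proposition 4.3. Let $S$ be the resulting extension, followed by $P_C$ and restricted to $C$. Then (H6) holds.

Suppose that $x_n=(\tau_n,\zeta_n,0)$ with $0\le\tau_n\le1/4$ and $|\zeta_n|\le K\delta$. Then $w_n\in\Omega$ by (c), and $S_0w_n\in C$ by (a), so $Sw_n=S_0w_n$. Identifying $\mathbb C\times\{0\}$ with $\mathbb C$, we get from (2)
$$t_n-x_n=\kappa_n\Big(\delta+(\theta\delta-\tau_n)_+,\ -\mu\zeta_n+\tfrac12(\theta\delta-\tau_n)_++\delta e_n,\ 0\Big),$$
where
$$\delta e_n=\frac e{1-\beta_n}-\mu e+\frac{(\beta_n-b)\bar v}{(1-\beta_n)(1-b)}.$$
By (b) and (c), $|e_n|\le4k'/(1-b)^2=k$. After division by $\delta$, this is (13). Also, $Q(x_n,t_n-x_n)\in\mathbb R\times\mathbb C\times\{0\}\subset C$, so this point is $x_{n+1}$. Proposition 4.2 now gives the result by induction, because $\|x_n\|^2\le Kn\delta^2\le1/16$ in the stated range. □

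We can now prove the main result.

**Theorem 4.1** *For each of Algorithms 1, 2 and 2a and every small $\varepsilon$, there is an instance of dimension at most five, with $f$ monotone and $S$ nonexpansive, on which every run of every rule satisfies*
$$T_\varepsilon\gtrsim(\varepsilon^{2p}+\vartheta^2\varepsilon^{2q})^{-1}.$$
*Consequently, $N(\varepsilon)\asymp(\varepsilon^{2p}+\vartheta^2\varepsilon^{2q})^{-1}$.*

*Proof* The last assertion follows from the first and Theorem 3.1. Put $h=2\varepsilon/\lambda$ and $M'=M/2$.

*Step 1. Algorithms 1 and 2.* We apply Proposition 4.4 with $P=\{a:a_2\ge0\}$. Let
$$s=\lambda h\quad\text{for Algorithm 1},\qquad s=\frac{\lambda h^3}{h^2+M'^2}\quad\text{for Algorithm 2}.$$
For a large constant $K_2$, put
$$\delta=K_2s(h+\vartheta),\qquad\zeta^*=-(K\delta+h+h/L),\qquad\bar v=(-s,0),\qquad Y^*=(\zeta^*,0).$$
Take $f(x,y)=\langle F(x),y-x\rangle$, where
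$$F(\tau,\zeta,a)=\Big(0,\ \min\{h,\,L(\mathrm{Re}\,\zeta-\zeta^*)_+\},\ (0,M')\Big).\tag{17}$$
The mapping $F$ is the gradient of a convex function. It is $L$-Lipschitz, and $\|F\|\le M$ for small $\varepsilon$. Condition (a) is immediate.

Let $x_n=(\tau,\zeta,0)$ with $|\zeta|\le K\delta$. Then
$$y_n=(\tau,\zeta-\lambda h,0),\qquad r_n=2\varepsilon,\qquad F(y_n)=F(x_n).$$
Algorithm 1 gives $w_n=y_n$. In Algorithm 2, the unit step satisfies (1), and $\sigma_n=\lambda h^2/(h^2+M'^2)$. In both cases $v_n=(0,\bar v)$, so (c) holds.

Since $s\le h$, we have
$$\vartheta\|\bar v\|\le\frac{\delta}{K_2},\qquad\|\bar v\|^2+|\langle\bar v,Y^*\rangle|\le\Big(\frac{2+1/L}{K_2}+Ks\Big)\delta.$$
Thus (b) and (16) hold if we first fix $K_2$ large and then take $\varepsilon$ small. By Proposition 4.4, $T_\varepsilon\ge1/(16K\delta^2)$. Finally, $s\asymp\varepsilon^q$ and $p=q+1$, so $\delta\asymp\varepsilon^p+\vartheta\varepsilon^q$.

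*Step 2. The instance for Algorithm 2a.* Let $C=H=\mathbb R\times\mathbb R^3$, and write $Y=(a_1,a_2,a_3)$. Take $f(x,y)=\Phi(y)-\Phi(x)$, where
$$\Phi(\tau,Y)=h|a_1+3h|+M'|a_2+h^2|+\omega|a_3|,\qquad\omega=\frac M4(h^2+\vartheta).$$
Subgradients are selected with the convention $\operatorname{sign}0=1$. Conditions (H1)–(H4) hold for small $\varepsilon$, and the left-hand side of (H3) is zero. Put $\Gamma=h^2+M'^2+\omega^2$ and
$$Y^*=(-3h,-h^2,0),\qquad\bar v=-\frac{(\lambda+M')h^2}{\Gamma}(h,M',0),\qquad\delta=K_2h^2(h^2+\vartheta).$$
Then $(1/2,Y^*)\in E(f)$ and $\|\bar v\|^2+|\langle\bar v,Y^*\rangle|=O(h^4)$. Fix $K_2$ so that the first inequality in (16) holds, and define
$$S_0(\tau,Y)=\Big(\tau+\delta,\ -\frac b{1-b}\bar v\Big).$$

*Step 3. One iteration on this instance.* Let $x_n=(\tau,Y)$ with $\|Y\|\le K_3\delta$. The constant $K_3$ will be fixed below, and $\varepsilon$ is small in terms of it. The implied constants in this step do not depend on $K_3$.

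Since $\delta\asymp h^2\omega$, soft thresholding gives $y_n=(\tau,a_1-\lambda h,-h^2,0)$, so $r_n\ge2\varepsilon$. The unit step is accepted. We have $g_n=(0,g)$, where
$$g=(h,\,jM',\,\omega\operatorname{sign}a_3),\qquad j=\operatorname{sign}(a_2+h^2),$$
and
$$\Gamma\sigma_n=\lambda h^2+M'|a_2+h^2|+\omega|a_3|=\langle g,Y\rangle-ha_1+(\lambda+jM')h^2.$$
Hence $w_n=(\tau,W)$ with $W=Y-\sigma_ng$, and
$$W-\bar v=\Big[Y-\frac{\langle g,Y\rangle}\Gamma g\Big]+\frac{ha_1}\Gamma g-\Big[\frac{(\lambda+jM')h^2}\Gamma g+\bar v\Big].$$
The first bracket is an orthogonal projection of $Y$. The middle term has norm at most $\delta$ for small $\varepsilon$. The last bracket is $O(h^2\omega)=O(\delta)$ if $j=1$, and $O(h^2)$ if $j=-1$. Put $\delta_j=\delta$ in the first case and $\delta_j=\delta+h^2$ in the second. Then
$$\|W-\bar v\|\le\|Y\|+O(\delta_j).\tag{18}$$

If $Sw_n=S_0w_n$, then $t_n-x_n=(\kappa_n\delta,U)$, where
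$$Y+U=\alpha_nY+(1-\alpha_n)\Big[\beta_n(W-\bar v)+\frac{\beta_n-b}{1-b}\bar v\Big].$$
The third coordinate of $U$ has absolute value $(1-\alpha_n)[(1-\beta_n)|a_3|+\beta_n\sigma_n\omega]$. As $\vartheta\|\bar v\|=O(\delta)$ and $\sigma_n\gtrsim h^2$, we obtain
$$\|Y+U\|\le(1-\kappa)\|Y\|+O(\delta_j),\qquad\|U\|\gtrsim\delta.\tag{19}$$

*Step 4. Conclusion for Algorithm 2a.* After division by $\delta$, the estimates (19) for $j=1$ give the hypotheses of Proposition 4.1(ii). Let $K_4$ be the resulting constant.

If $K_4\delta\le h^2$, take $K_3=K_4$. Then $\|Y\|\le K_3\delta$ forces $j=1$. Otherwise, $\delta_j\le(1+K_4)\delta$ for both signs, so the same hypotheses hold with a larger constant $\Lambda$. In that case, let $K_3$ be the constant of Proposition 4.1(ii) for this $\Lambda$.

In either case, (18) provides a constant $K'$ such that $w_n\in\Omega$ whenever $0\le\tau\le1/4$ and $\|Y\|\le K_3\delta$. The second inequality in (16) holds for small $\varepsilon$, and we take for $S$ the extension given by Proposition 4.3. By induction and Proposition 4.1, the iterates $x_n=(\tau_n,Y_n)$ satisfy $0\le\tau_n\le1/4$ and $\|Y_n\|\le K_3\delta$ for $n\le1/(16K_3\delta^2)$. For these indices $r_n\ge2\varepsilon$. Since $\delta\asymp\varepsilon^4+\vartheta\varepsilon^2$, the proof is complete. □

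**Remark 4.1** For Algorithms 1 and 2, the bound $T_\varepsilon\gtrsim\varepsilon^{-2q}$ persists if the rule may also choose proximal parameters $\lambda_n\in[\lambda,1]$. In Step 1 of the proof, take $\delta=K_2s$. The displacement becomes $(\lambda_n/\lambda)\bar v$, so (c) holds for $K_2$ large, and the rest is unchanged.

**Remark 4.2** If the hybrid step is replaced by $x_{n+1}=t_n$, then summing (3) and using $G_n+\|s_n\|^2\gtrsim\varepsilon^p$ gives $T_\varepsilon\lesssim\varepsilon^{-p}$. For fixed $d<b$, the coin toss recovers this bound in expectation for the hybrid Algorithms 1 and 2a, since there $2q=p$. For Algorithm 2, no rule recovers it: the order is at least $\varepsilon^{-6}$ with the hybrid step and at most $\varepsilon^{-4}$ without it.

## 5 The Particular Case of Variational Inequalities

We now restrict the instances to $f(x,y)=\langle F(x),y-x\rangle$, with $F$ $L$-Lipschitz on $C$, and denote the corresponding complexity by $N^{\rm VI}(\varepsilon)$. The example (17) belongs to this class, so the orders of Algorithms 1 and 2 do not change. The example for Algorithm 2a was nonsmooth, and for this algorithm a threshold appears. Define
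$$\ell_m=\frac{1-\frac\alpha2(1-\gamma^m)}{\gamma^{m-1}(1-\gamma^m+\gamma^{m+1})},\qquad\ell^*=\min_{m\ge0}\ell_m.$$
The minimum exists and is positive, because $\ell_m>0$ and $\ell_m\to\infty$. We have $\ell_0=1$. For $m\ge1$, the inequality $\ell_m<1$ is equivalent to $1-\alpha/2<\gamma^{m-1}(1-\gamma)$. Thus $\ell^*=1$ exactly when $\alpha\le2\gamma$. For $\alpha=3/2$ and $\gamma=1/2$, for instance, $\ell^*=5/6$.

With $\rho=\gamma^m$ and $\eta_m=\alpha/2-1+\rho\ell/\gamma$, direct expansion gives
$$\rho(1-\rho\ell)-(1-\rho)\eta_m=\Big(1-\frac\alpha2(1-\rho)\Big)\Big(1-\frac\ell{\ell_m}\Big).\tag{20}$$

**Proposition 5.1** *If $\ell<\ell^*$, then Algorithm 2a satisfies*
$$\|v_n\|\ge\frac{(1-\alpha/2)(1-\ell/\ell^*)}{1+\ell}\,r_n.$$

*Proof* We omit the index $n$ and suppose $r>0$. Put
$$u=\lambda F(x)-(x-y),\qquad\eta=\langle u,x-y\rangle/r^2.$$
By (4), $\langle u,w-y\rangle\ge0$. For each trial point $z=x+\rho(y-x)$, we have $\|\lambda F(z)-u-(x-y)\|\le\rho\ell r$, and hence
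$$\lambda\langle F(z),x-y\rangle\ge(\eta+1-\rho\ell)r^2.\tag{21}$$
For the accepted step $\rho=\gamma^m$, the inclusion $w\in H_n$ gives
$$\rho(\eta+1-\rho\ell)r^2\le\lambda\langle F(z),x-w\rangle\le\eta r^2+(1+\ell)r\|v\|.$$
Therefore
$$(1+\ell)\|v\|/r\ge\rho(1-\rho\ell)-(1-\rho)\eta.$$
If $m\ge1$, the step $\rho/\gamma$ was rejected, so $\eta<\eta_m$ by (21). If $m=0$, the term containing $\eta$ vanishes. In both cases, (20) gives the result. □

**Theorem 5.1** *For Algorithm 2a and small $\varepsilon$, the following hold.*

(i) *If $\lambda L<\ell^*$, then $N^{\rm VI}(\varepsilon)\asymp(\varepsilon^4+\vartheta^2\varepsilon^2)^{-1}$.*

(ii) *If $\lambda L>\ell^*$ and $d=b$, then $N^{\rm VI}(\varepsilon)\asymp\varepsilon^{-8}$.*

*Proof* (i) By Proposition 5.1 and $G_n\ge\|v_n\|^2$, Proposition 3.1 holds with $(p,q)=(2,1)$. The proof of Theorem 3.1 then gives the upper bound.

For the lower bound, use (17) with $s=\lambda h$. There $z_n=y_n$ lies on the boundary of $H_n$, and $x_n-y_n-\lambda F(y_n)$ is normal to $C$ at $y_n$. Hence $w_n=P_{C\cap H_n}x_n=y_n$, and the argument for Algorithm 1 applies.

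(ii) The upper bound is Theorem 3.1(i). Choose $m$ with $\ell>\ell_m$, and put $\rho=\gamma^m$. There is a number $\eta$ such that
$$\eta+1-\gamma^j\ell<\frac\alpha2\quad(0\le j<m),\qquad\frac\alpha2<\eta+1-\rho\ell<\frac\eta\rho.\tag{22}$$
If $m=0$, then $\ell>1$ and any large $\eta$ will do. If $m\ge1$, then by (20) we may take $\eta$ slightly below $\eta_m$. Note that (22) implies $\eta>0$.

Let $h=2\varepsilon/\lambda$, $M'=M/2$ and $\chi=\eta\lambda h^2/M'$. We apply Proposition 4.4 with $P=\{a:a_2\ge-\chi\}$ and
$$F(\tau,\zeta,a)=\Big(0,\ 0,\ \big(P_{[-M',M']}(h+La_1),\,M'\big)\Big).$$
This mapping is monotone, $L$-Lipschitz and bounded by $M$. The point $(1/2,Y^*)$ with $Y^*=(0,(-h/L,-\chi))$ solves the variational inequality.

Let $x_n=(\tau,\zeta,0)$. We display only the $\mathbb R^2$ components, since the others vanish. For small $\varepsilon$,
$$x_n-y_n=(\lambda h,\chi),\qquad r_n\ge2\varepsilon,\qquad r_n^2=\lambda^2h^2(1+O(h^2)).$$
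At the trial step $\gamma^j$, the left-hand side of (1) equals $\lambda h^2(\eta+1-\gamma^j\ell)$. By (22), the linesearch returns $\rho$. Thus
$$g_n=(h(1-\rho\ell),M'),\qquad\sigma_nM'\le\frac{\rho\lambda h^2(\eta+1-\rho\ell)}{M'}<\chi.$$
So $x_n-\sigma_ng_n$ belongs to $C$ and equals $w_n$.

The displacement $\bar v=(0,-\sigma_ng_n)$ does not depend on $\tau$ or $\zeta$, and $\vartheta=0$. Hence (a)–(c) hold. Finally, $\sigma_n=O(h^2)$ gives $\|\bar v\|^2+|\langle\bar v,Y^*\rangle|=O(h^4)$. So (16) holds with $\delta=K_2h^4$, for $K_2$ large and $\varepsilon$ small. Proposition 4.4 yields $T_\varepsilon\gtrsim\varepsilon^{-8}$. □

For Algorithms 1 and 2, the optimal order on variational inequalities can also be reached without randomness. Let $\bar m$ be the bound on the linesearch index given by (6), with $\bar m=0$ for Algorithm 1, and put $J=\bar m+2$.

**Theorem 5.2** *For Algorithms 1 and 2 on the instances of this section, the periodic choice*
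$$\beta_n=d+\vartheta\,\frac{n\bmod J}{J-1}$$
*gives $T_\varepsilon\lesssim(\varepsilon^{2p}+\vartheta^2\varepsilon^{2q})^{-1}$ for all $\varepsilon\in]0,1]$.*

*Proof* Assign the linesearch index $0$ to iterations without a linesearch. We claim that two iterations $n,n'$ with the same index satisfy
$$\|w_n-w_{n'}\|\lesssim\|x_n-x_{n'}\|.\tag{23}$$
For Algorithm 1, this follows from the Lipschitz continuity of $F$ and $P_C$.

For Algorithm 2, the differences of the vectors $y$, $z$ and $g$ are $O(\|x_n-x_{n'}\|)$ for the same reason. If $r_n=0$, then $\|v_n-v_{n'}\|\le2r_{n'}\lesssim\|x_n-x_{n'}\|$, and the case $r_{n'}=0$ is symmetric. Otherwise, $\sigma_ng_n$ is the orthogonal projection of $x_n-z_n$ onto $\mathbb Rg_n$. The projectors onto $\mathbb Rg_n$ and $\mathbb Rg_{n'}$ differ in norm by at most $\|g_n-g_{n'}\|/\|g_n\|$, while (1) gives $\|x_n-z_n\|\le2\lambda\|g_n\|/\alpha$. Thus
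$$\|\sigma_ng_n-\sigma_{n'}g_{n'}\|\le\frac{2\lambda}\alpha\|g_n-g_{n'}\|+\|(x_n-z_n)-(x_{n'}-z_{n'})\|,$$
which proves (23).

Consider a block of $J$ consecutive iterations before $T_\varepsilon$, and let $D$ be the sum of $\|x_{j+1}-x_j\|$ over the block. Two of its iterations $n\ne n'$ have the same linesearch index, and $|\beta_n-\beta_{n'}|\ge\vartheta/(J-1)$. By (23), $v_n-v_{n'}$ and $s_n-s_{n'}$ are $O(D)$. By (2) and (7),
$$v_j+(1-\beta_j)s_j=O(D)\qquad(j=n,n').$$
Subtracting gives $\vartheta\|s_n\|\lesssim D$, and then $\vartheta\|v_n\|\lesssim D$. By (8), $D\gtrsim\varepsilon^p+\vartheta\varepsilon^q$. The sum of $D^2$ over disjoint blocks is at most $J$, by (7), and the bound follows. □

## 6 Conclusion

Under (H1)–(H6) and with a constant proximal parameter, we have found the optimal worst-case order of the three algorithms of [6] for every admissible interval of Mann parameters. With a constant Mann parameter, the two linesearch algorithms have the same order $\varepsilon^{-8}$. Varying the parameter improves both and separates them, and no rule improves on a coin toss by more than a constant factor.

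Our examples depend on $\varepsilon$, so they do not describe the asymptotic rate on one fixed problem. For Algorithm 2a restricted to variational inequalities, two cases remain open: $\lambda L=\ell^*$, and $\lambda L>\ell^*$ with $d<b$.
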